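# Policy Iteration Can Visit Most Policies of a Multi-action MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy Iteration (PI) solves a Markov Decision Problem (MDP) by repeatedly replacing the current policy with a locally improving one. No policy can recur, so every variant of PI visits at most $k^n$ policies on an MDP with $n$ states and $k$ actions. Ashutosh et al. gave a variant that takes $\Omega(k^{n/2})$ iterations, and asked whether all $k^n$ policies can be visited when $k\ge3$. We show that the trivial upper bound is tight to within a factor of two. For every $n\ge1$ and $k\ge2$, we construct an MDP of polynomial encoding length on which a memoryless, single-switch variant of PI visits more than $k^n/2$ policies. A second construction raises the fraction visited to $1-O(1/k)$, uniformly in $n$. Both bounds hold for total and for discounted reward.

## I. Introduction

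A Markov Decision Problem (MDP) [1], [2] models an agent acting in a random environment. It has a set of states $S$ and a set of actions $A$. Taking action $a$ at state $s$ earns expected reward $R(s,a)$ and leads to state $s'$ with probability $T(s,a,s')$. Throughout, $S$ consists of $n$ non-terminal states and one terminal state, and $A=\{0,1,\dots,k-1\}$.

A *policy* $\pi$ assigns an action to each non-terminal state, so it can be written as a string in $A^n$. Its *value* $V^\pi(s)$ is the expected total reward obtained by following $\pi$ from $s$. We consider MDPs in which every policy terminates with probability one. Appendix C transfers our results to discounted MDPs with no terminal state.

Policy Iteration (PI) [3] finds an optimal policy, which maximises all values simultaneously. It produces a *trajectory* of policies, each obtained from its predecessor by switching some states to improving actions. Variants of PI differ in which switches they make. Let $L(n,k)$ be the largest number of policies in a trajectory, over all variants, all initial policies and all $n$-state, $k$-action MDPs. A trajectory never repeats a policy, so $L(n,k)\le k^n$.

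The main theorem of Ashutosh et al. [4] states that $L(n,k)=\Omega(k^{n/2})$. They asked whether $k^n$ is attainable for $k\ge3$, or whether a smaller upper bound holds for the whole PI family. We prove that

$$L(n,k)\ \ge\ \tfrac12k^n+k^{n-1}+\tfrac k2-1\qquad(n\ge1,\ k\ge2),\tag{1}$$

$$L(n,k)\ \ge\ k^n-(\sqrt{2k}+4)^2\,k^{n-2}\qquad(n\ge3,\ k\ge2).\tag{2}$$

By (1), $L(n,k)=\Theta(k^n)$ with absolute constants. By (2), $L(n,k)/k^n\ge1-2/k-O(k^{-3/2})$, uniformly in $n$. We do not determine whether $L(n,k)$ equals $k^n$ exactly.

Section II fixes notation and Section III reviews earlier bounds. Sections IV and V prove (1) and (2), respectively. Section VI discusses what remains open.

## II. Policy Iteration

**Policy evaluation.** The terminal state has value $0$. The other values of a policy $\pi$ are the unique solution of $V^\pi(s)=Q^\pi(s,\pi(s))$, where

$$Q^\pi(s,a)=R(s,a)+\sum_{s'\in S}T(s,a,s')V^\pi(s').$$

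**Policy improvement.** Action $a$ is *improving* at $s$ if $Q^\pi(s,a)>V^\pi(s)$. As in [4], $\mathbf{IP}(\pi)$ denotes the set of policies obtained from $\pi$ by switching one or more states to improving actions. A variant of PI is a rule for choosing a member of $\mathbf{IP}(\pi)$. The following fact is standard [2], [5].

**Theorem 1 (Policy improvement).** *If $\pi'\in\mathbf{IP}(\pi)$, then $V^{\pi'}\ge V^\pi$, with strict inequality at some state. If $\mathbf{IP}(\pi)$ is empty, then $\pi$ is optimal.*

**Chance nodes.** Like [4] and [6], we describe transitions using *chance nodes*, at which no decision is made. Our chance nodes form an acyclic graph among themselves. To remove them, give each action the distribution of the first state it reaches and the expected reward collected on the way. This changes no value or $Q$-value. Chance nodes are therefore only notation, and they add no states.

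The value of a chance node is the expected total reward starting from it. One such value suffices to certify an improvement.

**Lemma 2 (Single switches).** *Suppose that $\pi$ and $\pi'$ differ at exactly one state, and that $V^{\pi'}(h)>V^\pi(h)$ for some chance node $h$. Then $\pi'\in\mathbf{IP}(\pi)$.*

*Proof.* Let $s$ be that state, and put $\Gamma=Q^\pi(s,\pi'(s))-V^\pi(s)$. Let $T_{\pi'}$ be the transition matrix of $\pi'$ on the non-terminal states. Subtracting the two systems of evaluation equations gives

$$V^{\pi'}-V^\pi=\Gamma\mathbf 1_s+T_{\pi'}(V^{\pi'}-V^\pi),$$

so $V^{\pi'}-V^\pi=\Gamma\sum_{j\ge0}T_{\pi'}^{\,j}\mathbf 1_s$. If $\Gamma\le0$, no state gains value, and hence neither does $h$. Thus $\Gamma>0$. ∎

## III. Existing Lower Bounds

For two actions, Melekopoglou and Condon [6] showed that PI can visit all $2^n$ policies. Their MDP plays the role that the Klee–Minty cube [7] plays for the simplex method.

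For general $k$, Ashutosh et al. [4] built a deterministic MDP in which $n/2$ states form a $k$-ary counter. The other $n/2$ states are partners that allow the digits to be reset, which gives $\Omega(k^{n/2})$ iterations. They also extended the construction of [6] to obtain $\Omega(k\cdot2^n)$ iterations. These are the strongest published bounds we know of for general $n$ and $k$.

Goenka et al. [8] proved that $L(2,k)=k^2$. They also showed that on *deterministic* MDPs every variant of PI stops within $\mathrm{poly}(n,k)\cdot\phi_k^{\,n}$ iterations, where $\phi_k=\frac12\big(k-1+\sqrt{(k-1)^2+4}\big)<k$. They left open whether stochastic MDPs can exceed this bound when $k\ge3$. By (1), they exceed it by an exponential factor for every fixed $k$.

Exponential lower bounds are also known for Howard's variant, which switches every improvable state [9], [10]. Zhong and Ye [11] recently obtained one on deterministic MDPs with two actions. Howard's variant cannot yield (1), because it takes only $O(k^n/n)$ iterations [12].

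Two of our ingredients have precedents. Building a long path in layers with widely separated scales goes back to [7], and was systematised by Amenta and Ziegler [13]. That two states can run through all their joint actions was shown in [8], and Lemma 7 below is a version of this fact with some actions held in reserve. Our new ingredient makes each state serve both as a digit and as the reset mechanism for the next state's increments, so that no partners are needed.

## IV. A Trajectory of Length Greater Than $k^n/2$

In the MDP below, a policy's value is essentially dictated by the first state that does not take a designated idle action. While an earlier state holds this position, $s_i$ acts as a digit: its $k$ actions shift the value by $k$ small amounts.

When $s_i$ itself holds the position, its $k-1$ non-idle actions act as thresholds between the $k$ digit values of $s_{i+1}$. Moving $s_{i+1}$ across a threshold turns a good setting of $s_1,\dots,s_i$ into a bad one. These states can then be improved all over again.

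### A. Construction of Family $J(n,k)$

Call action $k-1$ *idle* and write it as $*$. The actions in $A'=\{0,\dots,k-2\}$ are *active*. The construction has two small parameters $\varepsilon,\eta\in(0,1)$. For $a\in A'$, put

$$t_a=\varepsilon^{(n+1)(a+1)},\qquad\sigma_a=\varepsilon^{n(k-1-a)},\qquad\text{so that}\quad t_a\sigma_a=\varepsilon^{nk+a+1}.$$

The non-terminal states are $s_1,\dots,s_n$. The chance nodes are a *hub* $h$, *centres* $c_0,\dots,c_n$, and *markers* $m_{i,a}$ for $1\le i\le n$ and $a\in A'$. The table lists the transitions. All probability not listed goes to $h$, and all rewards not listed are zero. We write $Z=\eta+\eta^2+\dots+\eta^{n+1}$.

| From | Transitions |
|---|---|
| $s_i$, action $a\in A'$ | to $m_{i,a}$ with probability $t_a$ |
| $s_i$, action $*$ | to $h$ |
| $c_n$ | terminate with reward $0$ |
| $m_{n,a}$ | terminate with reward $\sigma_a$ |
| $c_{i-1}$, for $1\le i\le n$ | to $c_i$ and to $s_i$, each with probability $1/2$ |
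| $m_{i-1,a}$, for $2\le i\le n$ | to $c_{i-1}$, $c_i$, $m_{i,a}$ with probabilities $1-\sigma_a$, $\sigma_a/2$, $\sigma_at_a/4$, respectively |
| $h$ | to $s_i$ with probability $\eta^i/Z$; terminate with reward $-1$ with probability $\eta^{n+1}/Z$ |

The chance nodes form an acyclic graph. Every cycle of the whole graph passes through $h$, which terminates with positive probability. Hence every policy terminates with probability one.

### B. Policies and Their Scores

Fix a policy $x=x_1\dots x_n$. Start at a node $z\ne h$, and stop on termination or on reaching $h$. Let the *weight* $w(z)$ be the probability of stopping by termination, and let $r(z)$ be the expected reward collected. Neither depends on $\eta$. When $w(z)>0$, call $\mu(z)=r(z)/w(z)$ the *mean* of $z$.

Since $V^x(z)=r(z)+(1-w(z))V^x(h)$, the equation at the hub gives

$$V^x(h)=\frac{\sum_{i=1}^n\eta^i\,r(s_i)-\eta^{n+1}}{\sum_{i=1}^n\eta^i\,w(s_i)+\eta^{n+1}}.\tag{3}$$

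Define the *score* of $x$ as $\Phi(x)=\lim_{\eta\to0}V^x(h)$.

The weights and means of $c_i$ and $m_{i,a}$ depend only on $y=x_{i+1}\dots x_n$. We call such a string $y\in A^{n-i}$ a *suffix of level $i$*. The only suffix of level $n$ is the empty one. Put $p(y)=\mu(c_i)$. For $i\ge1$ and $a\in A'$, define the *offsets* $d_a$ and *shifts* $e_a$ by

$$d_a(y)=\mu(m_{i,a})-p(y),\qquad e_a(y)=t_a\,d_a(y),\qquad e_*(y)=0.$$

Write $\langle a\mid y\rangle$ for the policy that ends with $ay$ and is idle everywhere else. Every policy other than $*^n$ has this form for a unique suffix $y$ and active action $a$. An idle state has $w=r=0$, so (3) gives

$$\Phi(*^n)=-1,\qquad\Phi(\langle a\mid y\rangle)=p(y)+d_a(y).\tag{4}$$

For fixed $n$ and $k$, weights, means and scores are rational functions of $\varepsilon$. Inequalities between them are meant for all sufficiently small $\varepsilon$, and asymptotic notation in the proofs refers to $\varepsilon\to0$. We write $f\sim g$ if $f/g\to1$, and $f\ll g$ if $f/g\to0$. Thus $\ll$ compares magnitudes only. The *order* $\nu(f)$ of a non-zero $f$ is the integer such that $f/\varepsilon^{\nu(f)}$ has a finite, non-zero limit.

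A *climb* is a non-empty sequence of policies with strictly increasing scores, in which consecutive policies differ at exactly one state. There are finitely many policies. We can therefore choose $\varepsilon$, and then $\eta$, so small that every strict inequality between scores also holds between hub values. By Lemma 2, **every climb is then a sequence of policy improvements**. It remains to find a long climb.

**Proposition 3 (Offsets and shifts).** *Let $y$ be a suffix of level $i\ge1$.*

*(a) All offsets $d_a(y)$ are non-zero, and*
$$e_{k-2}(y)\ll\dots\ll e_0(y)\ll d_0(y)\ll\dots\ll d_{k-2}(y)\ll1.$$

*(b) For $b\in A$, we have $p(by)-p(y)=(1+o(1))\,e_b(y)$.*

*(c) If $i\ge2$, $a\in A'$ and $b\in A$, then*
$$d_a(by)\sim\begin{cases}\ \ \,\sigma_a\,e_a(y)/2&\text{if }a<b,\\-\sigma_a\,e_b(y)/2&\text{if }a=b,\\-\sigma_a\,e_b(y)&\text{if }a>b.\end{cases}$$

*Proof.* At level $n$, the centre and the markers have weight $1$. All $t_a$ and $\sigma_a$ tend to $0$, so downward induction gives $w(c_i)\sim w(m_{i,a})\sim2^{i-n}$.

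Let $s_i$ take action $b$, and put $\Delta=p(by)-p(y)$. If $b=*$, then $\Delta=0$. Otherwise, averaging over the two successors of $c_{i-1}$ gives

$$\Delta=\frac{t_b\,w(m_{i,b})\,d_b(y)}{w(c_i)+t_b\,w(m_{i,b})}.$$

This proves (b).

For $i\ge2$, average over the successors of $m_{i-1,a}$, measuring each mean relative to $p(by)$. The successor $c_{i-1}$ contributes zero, so

$$w(m_{i-1,a})\,d_a(by)=-\frac{\sigma_a}2\,w(c_i)\,\Delta+\frac{\sigma_at_a}4\,w(m_{i,a})\,\big(d_a(y)-\Delta\big).$$

Using (b) and the estimates of the weights, we obtain

$$d_a(by)=\sigma_a\Big(\big(\tfrac12+o(1)\big)\,e_a(y)-\big(1+o(1)\big)\,e_b(y)\Big).\tag{5}$$

We now show by downward induction on $i$ that every $d_a(y)$ is non-zero and tends to $0$, and that

$$1\le\nu(e_{a+1}(y))-\nu(e_a(y))\le n-i+1\qquad(0\le a\le k-3).\tag{6}$$

At level $n$ this holds because $d_a=\sigma_a$ and $e_a=\varepsilon^{nk+a+1}$.

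Suppose it holds for a suffix $y$ of level $i\ge2$. If $a\ne b$, the term with the smaller index dominates in (5). If $a=b$, the bracket is $(-\frac12+o(1))e_b(y)$. This proves (c) for $y$. In particular, $d_a(by)$ is non-zero and tends to $0$, and

$$\nu(e_a(by))=nk+a+1+\nu\big(e_{\min(a,b)}(y)\big).$$

Each difference in (6) for $by$ is therefore either $1$, or $1$ more than the corresponding difference for $y$. This completes the induction.

Finally, the lower bound in (6) orders the shifts as in (a). The upper bound gives $\nu(d_{a+1}(y))-\nu(d_a(y))\le n-(n+1)<0$, which orders the offsets. Also, $e_0(y)=t_0d_0(y)\ll d_0(y)$. ∎

### C. A Long Trajectory for PI

Let $y$ be a suffix of level $i\ge1$. Call an active action $a$ *positive* or *negative for $y$* according to the sign of $d_a(y)$. Call it *admissible for $y$* if $y$ is empty, or if $a$ is at most the first symbol of $y$. Action $0$ is always admissible.

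The *ranking of $y$* is the list $b_1,\dots,b_k$ of all actions in increasing order of $e_b(y)$. By Proposition 3(a), it consists of the negative actions in increasing order, then $*$, then the positive actions in decreasing order. We record two observations.

**(O1)** The smallest negative action, if there is one, is admissible. So is the smallest positive action.

Indeed, by Proposition 3(c), every inadmissible action has the same sign as the largest admissible one.

**(O2)** Let $b'$ immediately follow $b$ in the ranking of $y$. Put $a=\min(b,b')$ and $a'=\max(b,b')$, and let $\chi\in\{-1,+1\}$ be the sign of $a$ for $y$. Then:

- $(b,b')=(a,a')$ if $\chi=-1$, and $(b,b')=(a',a)$ if $\chi=+1$;
- every action $j$ with $a<j<a'$ has sign $-\chi$;
- $a'$ is idle or has sign $\chi$;
- $p(b'y)-p(by)\sim|e_a(y)|$.

The first three items follow from the form of the ranking. The last follows from Proposition 3(b), because $e_{a'}(y)\ll e_a(y)$.

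Let $N(y)$ list the policies $\langle a\mid y\rangle$ with $a$ admissible and negative, in decreasing order of $a$. Let $P(y)$ list those with $a$ admissible and positive, in increasing order of $a$. By (4) and Proposition 3(a), each list is either empty or a climb.

Our induction alternates between two kinds of climb, both consisting of policies that end with $y$. Such a climb is a *tour of $y$* if:

- **(T1)** all its scores are $p(y)+O(d_{k-2}(y))$;
- **(T2)** its first and last policies each have exactly one non-idle action in front of $y$;
- **(T3)** it begins with $N(y)$ and ends with $P(y)$.

It is a *sweep of $y$* if:

- **(S1)** all its scores are $p(y)+O(e_0(y))$;
- **(S2)** its first policy ends with $b_1y$, its last policy ends with $b_ky$, and each has exactly one non-idle action in front of that longer suffix.

**Lemma 4 (From a sweep to a tour).** *If $M$ is a sweep of $y$, then the concatenation $N(y),M,P(y)$ is a tour of $y$.*

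*Proof.* Property (T3) holds by construction. Property (T1) follows from (4), (S1) and Proposition 3(a). We check the junction and (T2) at the start of the sequence.

Suppose $N(y)$ is non-empty. By (O1), its last policy is $\langle b_1\mid y\rangle$. By (S2), this differs from the first policy of $M$ at exactly one state. It also has the smaller score, because $d_{b_1}(y)<0$ and $e_0(y)\ll d_{b_1}(y)$. The first policy of $N(y)$ satisfies (T2).

Suppose $N(y)$ is empty. By (O1), no action is negative, so $b_1=*$. The first policy of $M$ then satisfies (T2), by (S2).

The same argument applies at the other end, with $P(y)$, $b_k$ and the opposite signs. ∎

**Lemma 5 (From tours to a sweep).** *Let $y$ have level $i\ge2$ and ranking $b_1,\dots,b_k$. If $\Lambda_j$ is a tour of $b_jy$ for each $j$, then $\Lambda_1,\dots,\Lambda_k$ is a sweep of $y$.*

*Proof.* Property (S2) is (T2) for $\Lambda_1$ and $\Lambda_k$. Property (S1) follows from (T1), since Proposition 3 gives $p(by)-p(y)=O(e_0(y))$ and $d_{k-2}(by)\ll e_0(y)$ for every $b$.

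It remains to check each junction. Take $b,b',a,a',\chi$ as in (O2). Proposition 3(c) gives the following signs.

- For the suffix $ay$, action $a$ has sign $-\chi$, and it is the largest admissible action.
- For the suffix $a'y$, action $a$ is admissible and has sign $\chi$. Every larger admissible action has sign $-\chi$. Indeed, those below $a'$ keep the sign they have for $y$, while $a'$, if active, has its sign reversed.

For either value of $\chi$, it follows that $a$ is the largest admissible positive action for $by$, and the largest admissible negative action for $b'y$. By (T3), the tour of $by$ ends with $\langle a\mid by\rangle$, and the tour of $b'y$ begins with $\langle a\mid b'y\rangle$.

These two policies differ only at $s_i$. By (4), the step between them changes the score by

$$p(b'y)-p(by)+d_a(b'y)-d_a(by).$$

Both offsets are $O(\sigma_ae_a(y))$ by Proposition 3(c). By (O2), the change is therefore asymptotic to $|e_a(y)|$, and so it is positive. ∎

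For a suffix $y$ of level $1$, the list $N(y),P(y)$ is already a tour. It is non-empty because $0$ is admissible, its members differ only at $s_1$, and their scores increase.

Applying Lemmas 5 and 4 at levels $2,\dots,n$ yields a tour of the empty suffix. Its scores tend to $0$ by (T1), and its first policy has exactly one non-idle action by (T2). We may therefore place $*^n$, whose score is $-1$, in front of it and still have a climb.

This climb consists of $*^n$ and of all policies $\langle a\mid y\rangle$ with $a$ admissible for $y$. At level $n$ there are $k-1$ of the latter. At level $i<n$, the pair formed by $a$ and the first symbol of $y$ can be chosen in $\sum_{a=0}^{k-2}(k-a)=(k-1)(k+2)/2$ ways, and the rest of $y$ is free. The total is

$$k+\frac{(k-1)(k+2)}2\sum_{i=1}^{n-1}k^{n-i-1}=\frac{k^n}2+k^{n-1}+\frac k2-1.$$

We call the variant that follows this climb *Touring PI*. Appendix A lists its trajectory on $J(3,3)$. Appendix B implements it without memory, in polynomial time per iteration. Appendix D gives values of $\varepsilon$ and $\eta$ for which $J(n,k)$ has polynomial encoding length. We have proved (1).

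**Theorem 6 (More than half of all policies).** *Let $n\ge1$ and $k\ge2$. Started from $*^n$ on $J(n,k)$, Touring PI visits at least $\frac12k^n+k^{n-1}+\frac k2-1$ policies, switching one state per iteration. In particular,*
$$k^n/2<L(n,k)\le k^n.$$

For $k=2$ the count is $2^n$, matching [6]. For $k=3$ it exceeds $\frac56\cdot3^n$.

## V. A Trajectory of Length $(1-O(1/k))\,k^n$

For large $k$, most policies missed by Touring PI have an inadmissible action at $s_1$. We avoid this loss by placing two new states in front of $s_1$. Each reserves about $\sqrt{2k}$ actions, and pairs of reserved actions provide the thresholds for $s_1$. Almost all other pairs are visited once for every setting of $s_1,\dots,s_n$.

### A. Construction of Family $K(n,k)$

Let $q=2\lceil\sqrt{(k-1)/2}\,\rceil$ and $H=k-q-1$, and assume $H\ge1$. The MDP $K(n,k)$ has $n+2$ non-terminal states. It is obtained from $J(n,k)$ by two changes.

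First, we separate the shifts of $s_1$ further. Choose an integer $E$ larger than $\nu(d_a(y))$ for all $a\in A'$ and all $y$ of level $1$, and put $\delta=\varepsilon^E$. At $s_1$ only, replace $t_a$ by $\delta^{a+1}$. Accordingly, $e_a(y)=\delta^{a+1}d_a(y)$ at level $1$, and

$$\delta^{a+2}\ll e_a(y)\ll\delta^{a+1}\qquad(a\in A',\ y\text{ of level }1).\tag{7}$$

No weight or mean of $c_i$ or $m_{i,a}$ changes for $i\ge1$. Proposition 3 remains true: at level $1$, part (a) follows from (7) and $e_0(y)=\delta d_0(y)$, and the proof of part (b) is unchanged.

Second, add states $u$ and $v$. Increase $Z$ by $2$, and let the hub move to each new state with probability $1/Z$. Each new state has an idle action $*$, which leads to $h$ with no reward.

Every other action of $u$ or $v$ is specified by a triple $(\tau,\rho,\lambda)$. It earns reward $\tau\rho$ and moves to $c_0$, $c_1$, $h$ with probabilities $\tau(1-\lambda)$, $\tau\lambda$, $1-\tau$, respectively. With $\kappa=\delta^{q^2+k}$ and $\zeta=\kappa^2$, the triples are as follows.

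| Actions | State | $\tau$ | $\rho$ | $\lambda$ |
|---|---|---|---|---|
| *light*, two for each $1\le f\le q/2$ | $u$ | $\zeta^{2H}$ | $\pm\delta^{qf+2}$ | $0$ |
| *light*, one for each $1\le g\le q$ | $v$ | $\zeta^{2H}$ | $0$ | $\delta^g$ |
| *heavy* action $[j]$, for $1\le j\le2H$ | $u$ for odd $j$, $v$ for even $j$ | $\zeta^{2H-j}$ | $j\kappa$ | $0$ |

Each new state has $1+q+H=k$ actions. We chose $\kappa$ so that $\kappa\ll\rho$ for every light action of $u$. By (7), we also have $\kappa\ll\lambda e_a(y)$ for every light action of $v$, every $a\in A'$ and every $y$ of level $1$.

Write a policy as $\alpha\beta x$, where $\alpha$ and $\beta$ are the actions at $u$ and $v$, and $x\in A^n$. Scores and climbs are defined as before. In (3), the numerator gains $r(u)+r(v)$ and the denominator gains $w(u)+w(v)$.

The policies $\langle a\mid y\rangle$ are idle at $u$ and $v$, so their scores are still given by (4). Hence (O1), (O2) and Lemmas 4 and 5 hold for $K(n,k)$, with the same proofs.

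To score the other policies, fix $x=by$ with $b\in A$. Put $w_0=w(c_0)$, $w_1=w(c_1)$ and $\Delta=p(x)-p(y)$. Then $w_0\sim2^{-n}$, $w_1\sim2^{1-n}$ and $\Delta=(1+o(1))e_b(y)$. An action $\omega=(\tau,\rho,\lambda)$ gives its state weight $W_\omega$ and mean $p(x)+D_\omega$, where

$$W_\omega=\tau\big((1-\lambda)w_0+\lambda w_1\big),\qquad D_\omega=\frac{\rho-\lambda w_1\Delta}{(1-\lambda)w_0+\lambda w_1}.$$

Set $W_*=D_*=0$. If $\alpha$ and $\beta$ are not both idle, then

$$\Phi(\alpha\beta x)=p(x)+\frac{W_\alpha D_\alpha+W_\beta D_\beta}{W_\alpha+W_\beta}.\tag{8}$$

### B. Lower Bound

**Lemma 7 (Climbs on the new states).** *Let $x\in A^n$, and let $\alpha$ and $\beta$ be non-heavy actions of $u$ and $v$, respectively. There is a climb from $[1]\beta x$ to $\alpha[2H]x$ with $k^2-q^2-4q-1$ policies. All of them end with $x$ and have scores $p(x)+O(\kappa)$.*

*Proof.* Write $x=by$. Let *row $j$* consist of the policies ending with $x$ in which one new state takes $[j]$, and the other takes an action $\omega$ that is either non-heavy or heavy with a smaller index. Any two members of a row differ at exactly one state. By (8), the score of a member is

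$$p(x)+\frac{j\kappa}{w_0}+\xi_\omega,\qquad\text{where}\quad\xi_\omega=\frac{W_\omega}{W_\omega+W_{[j]}}\Big(D_\omega-\frac{j\kappa}{w_0}\Big).$$

If $\omega=[j']$, then $\xi_\omega\sim-(j-j')\,\kappa\,\zeta^{j-j'}/w_0$. If $\omega$ is non-heavy, then $\xi_\omega=O(\zeta^j)$.

Since $\zeta\ll\kappa$, we always have $\xi_\omega\ll\kappa$. Hence all scores are $p(x)+O(\kappa)$, and every score in row $j$ is below every score in row $j+1$. Moreover, $\zeta^j\ll\kappa\zeta^{j-j'}$ for $j'\ge1$. In order of score, row $j$ therefore starts with $\omega=[j-1],[j-3],\dots$, and ends with the $q+1$ non-heavy choices of $\omega$.

These last $q+1$ scores are distinct. We have $\xi_*=0$, and there are three cases for a light action $\omega$.

- If $\omega$ belongs to $u$, then $\xi_\omega\sim\zeta^j\rho/w_0$. These quantities are non-zero and differ in sign or order.
- If $\omega$ belongs to $v$ and $b\ne*$, then $\xi_\omega\sim-2\zeta^j\lambda\Delta$. These are non-zero and differ in order.
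- If $\omega$ belongs to $v$ and $b=*$, then $\Delta=0$ and $w_1=2w_0$. Thus $D_\omega=0$, and the weights $W_\omega=\zeta^{2H}(1+\lambda)w_0$ are distinct and positive. The $\xi_\omega$ are therefore distinct and negative.

Sort each row by score and concatenate rows $1,\dots,2H$. Row $j+1$ starts with the policy that uses $[j]$ and $[j+1]$. This policy differs from every member of row $j$ at exactly one state, so we obtain a climb. It contains all $k^2-(q+1)^2$ policies that end with $x$ and use a heavy action.

Finally, delete the $q$ members of row $1$ other than $[1]\beta x$. Among the last $q+1$ members of row $2H$, delete the $q$ other than $\alpha[2H]x$. What remains is a climb with the stated endpoints and length. ∎

**Lemma 8 (Sweeps at level 1).** *In $K(n,k)$, every suffix $y$ of level $1$ has a sweep with at least $k(k^2-q^2-4q-1)$ policies.*

*Proof.* We first link consecutive actions $b,b'$ in the ranking of $y$. Take $a,a',\chi$ as in (O2). Since $0\le a\le k-2<q^2/2$, we can write $a=qf-g$ with $1\le f\le q/2$ and $1\le g\le q$.

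Let $\alpha$ be the light action of $u$ with $\rho=\chi\delta^{qf+2}$, and let $\beta$ be the light action of $v$ with $\lambda=\delta^g$. Then $\rho=\lambda\theta$, where $\theta=\chi\delta^{a+2}$. For $x\in\{by,b'y\}$, equation (8) gives

$$\Phi(\alpha\beta x)-p(x)=\lambda\,\frac{\theta-w_1\Delta}{(2-\lambda)w_0+\lambda w_1},\tag{9}$$

with $w_0$, $w_1$ and $\Delta$ evaluated at $x$.

By (7), $e_{a'}(y)\ll\theta\ll e_a(y)$. Thus (9) has sign $-\chi$ at $x=ay$, and sign $\chi$ at $x=a'y$. By (O2), it is positive at $by$ and negative at $b'y$.

In both cases, the magnitude of (9) is at least a positive constant times $|\rho|$, and $\kappa\ll\rho$. It is also $O(\lambda e_a(y))$, whereas $p(b'y)-p(by)\sim|e_a(y)|$. Together with the score estimate in Lemma 7, this shows that

$$\alpha[2H]\,by\ \to\ \alpha\beta\,by\ \to\ \alpha\beta\,b'y\ \to\ [1]\beta\,b'y$$

is a climb.

Now apply Lemma 7 to $x=b_1y,\dots,b_ky$ in turn, choosing the endpoints to match these $k-1$ links. Start the first climb at $[1]{*}\,b_1y$, and end the last at ${*}[2H]\,b_ky$. The result is a climb of the required length that satisfies (S2). It satisfies (S1) by Proposition 3(b), the bound on (9), and $\kappa\ll e_0(y)$. ∎

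Lemma 4 turns these $k^{n-1}$ sweeps into tours. Lemmas 5 and 4 then assemble the tours into a single climb, as in Section IV. This climb has at least $k^n(k^2-q^2-4q-1)$ policies.

Since $q<\sqrt{2k}+2$, we have $q^2+4q+1<(\sqrt{2k}+4)^2$. Renaming $n+2$ as $n$ gives (2) when $H\ge1$. When $H<1$, we have $k\le q+1<\sqrt{2k}+4$, and (2) holds trivially.

**Theorem 9 (Almost all policies).** *For every $n\ge3$ and $k\ge2$, there is an $n$-state, $k$-action MDP on which a single-switch variant of PI visits at least*
$$k^n-(\sqrt{2k}+4)^2\,k^{n-2}$$
*policies.*

## VI. Conclusion and Future Work

The longest PI trajectory on $n$-state, $k$-action MDPs contains more than half of the $k^n$ policies, and the fraction tends to one as $k$ grows. An upper bound for the entire PI family can therefore improve on $k^n$ only by a factor smaller than two. Combined with [8], our bound also separates stochastic from deterministic MDPs for every fixed $k\ge3$.

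The exact form of the question in [4] remains open: is $L(n,k)=k^n$ for all $n,k\ge3$? In the smallest case, Theorem 6 gives $23$ of the $27$ policies.

Our switching rules are designed to be slow, and our discounted instances have discount factors very close to $1$. It would be interesting to know whether $\Omega(k^n)$ iterations are possible under a fixed discount factor, or under a natural rule such as the index-based Simple PI studied in [4].

## Appendix

### A. Trajectory of Touring PI on $J(3,3)$

Policies are written as $x_1x_2x_3$, and the idle action is $2$. The trajectory is read row by row.

| Part | Policies |
|---|---|
| Initial policy | 222 |
| Tour of suffix 2 | 022, 122, 112, 012, 002, 202, 212 |
| Tour of suffix 1 | 211, 011, 111, 121, 021, 001, 201 |
| Tour of suffix 0 | 200, 000, 010, 110, 120, 020 |
| $P$ of the empty suffix | 220, 221 |

The four policies omitted are 100, 101, 102 and 210.

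### B. Memoryless Encoding of Touring PI

Signs can be computed from the policy alone. Every active action is positive for the empty suffix. By Proposition 3(c), the sign of $a$ for $by$ equals its sign for $y$ if $a<b$. Otherwise, it is opposite to the sign of $b$ for $y$. The signs determine the ranking and the lists $N$ and $P$ for each suffix of the current policy $x$.

If $x=*^n$, switch $s_1$ to $0$. Otherwise write $x=\langle a\mid y\rangle$, with $y$ of level $i$, and apply the first rule that fits.

1. If $i\ge2$ and $x$ is the last member of $N(y)$, switch $s_1$ to $0$.
2. If $x$ has a successor in the list $N(y),P(y)$, move to that successor.
3. Scan $j=i+1,\dots,n$, locating $x_j$ in the ranking of $x_{j+1}\dots x_n$.
   - If $x_j$ is not last, switch $s_j$ to the next action in the ranking, and stop.
   - If $x_j$ is last and active, switch $s_i$ to $*$, and stop.
   - If $x_j$ is last and idle, continue the scan.

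These rules reproduce the climb of Section IV. If all active actions are positive for a suffix, they remain so when $*$ is prefixed to it. The tour of that suffix therefore begins with $0*\dots*$ in front of the suffix. This applies to the empty suffix, and to $ay$ when $a$ is the smallest negative action for $y$. These two cases account for the initial switch and Rule 1.

Rule 2 follows the lists $N(y)$ and $P(y)$. Rule 3 applies when $x$ ends the tour of $y$. It finds the smallest enclosing tour that is unfinished, and takes the junction of Lemma 5 or Lemma 4.

Each step takes time polynomial in $n$ and $k$. On other inputs, the rules may prescribe no switch, or one that is not improving. In that case, Touring PI makes the improving switch with the smallest state and action indices, if one exists.

### C. Extension to Discounted Reward

In both of our families, every action leads to chance nodes, and every chance node can reach termination through chance nodes alone. After the chance nodes are removed, each pair $(s,a)$ therefore terminates in one step with some probability $\psi(s,a)>0$.

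Take any discount factor $\gamma\in(0,1)$ with $1-\gamma\le\min_{s,a}\psi(s,a)$, and put $\ell(s,a)=(1-\gamma)/\psi(s,a)\in(0,1]$. On the non-terminal states, define

$$R'(s,a)=\ell(s,a)R(s,a),$$

$$\gamma\,T'(s,a,s')=\ell(s,a)\,T(s,a,s')+\big(1-\ell(s,a)\big)\mathbf 1[s'=s].$$

The right-hand side of the second equation sums over $s'$ to $1-\ell(s,a)\psi(s,a)=\gamma$. Hence $T'$ is a transition function. For every vector $V$ on the non-terminal states,

$$R'(s,a)+\gamma\sum_{s'}T'(s,a,s')V(s')-V(s)=\ell(s,a)\Big(R(s,a)+\sum_{s'}T(s,a,s')V(s')-V(s)\Big).$$

Each policy thus has the same values and the same improving actions in the two MDPs. Theorems 6 and 9 consequently hold for discounted MDPs with exactly $n$ states.

### D. Explicit Parameters for $J(n,k)$

We show that $\varepsilon=2^{-9n}$ and $\eta=\varepsilon^{9n^2k}$ suffice. The *norm* of a polynomial will mean the sum of the absolute values of its coefficients.

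Let $f$ stand for either $w$ or $r$, and let $s_i$ take action $b$. With the terms in $t_b$ omitted when $b=*$, the construction gives

$$4f(c_{i-1})=2f(c_i)+2t_bf(m_{i,b}),$$

$$4f(m_{i-1,a})=2f(c_i)+2(1-\sigma_a)t_bf(m_{i,b})+\sigma_at_af(m_{i,a}).$$

By induction, $4^{n-i}f(c_i)$ and $4^{n-i}f(m_{i,a})$ are integer polynomials in $\varepsilon$. They have norm at most $7^{n-i}$ and degree at most $3nk(n-i+1)$.

Every score is therefore a quotient of polynomials of degree at most $3n^2k$, whose denominator does not vanish at $0$. Hence a non-zero difference of two scores has order at most $6n^2k$.

Set $\eta=\varepsilon^{9n^2k}$. By (3), $V^x(h)-\Phi(x)=O(\eta/t_{k-2})=o(\varepsilon^{6n^2k})$. So $\Phi(x')>\Phi(x)$ implies $V^{x'}(h)>V^x(h)$ for all sufficiently small $\varepsilon$.

Multiply the numerator and denominator of (3) by $4^{n-1}$. This writes $V^x(h)=X_x/Y_x$, where $X_x$ and $Y_x$ are integer polynomials of norm at most $(n+1)7^n\le14^n$, and $Y_x>0$ on $(0,1)$. The sign of $V^{x'}(h)-V^x(h)$ is that of $X_{x'}Y_x-X_xY_{x'}$, whose norm is at most $2\cdot196^n<2^{9n}$.

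A non-zero integer polynomial of norm less than $2^{9n}$ has the sign of its lowest non-zero coefficient throughout $(0,2^{-9n}]$. All the required inequalities therefore hold at $\varepsilon=2^{-9n}$.

With these parameters, every probability and reward in the construction has $\mathrm{poly}(n,k)$ bits. All of them are dyadic except the hub probabilities, which share a denominator. A path through chance nodes has length $O(n)$ and visits the hub at most once. Removing the chance nodes thus leaves an MDP of polynomial encoding length.
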